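\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\Tn}{\mathsf{T}}
\newcommand{\ba}{\mathbf{a}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\setlist[itemize]{leftmargin=1.5em,itemsep=0.4em}
\setlist[enumerate]{leftmargin=1.7em,itemsep=0.3em}

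\title{The Low-Degree Conjecture Holds for\\ Subpolynomial Rank Tests with Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao disproved the polynomial-time low-degree conjecture with a rank test, which maps each column of a small adjacency submatrix to a vector and looks for linear dependencies. His test can be run on $n^\theta$ edges for any $\theta>0$, but the noise it tolerates shrinks with $\theta$. We show that this tradeoff cannot be avoided by changing the distribution, the map, or the field.

Let $\PP_n$ be any permutation-invariant graph distribution whose degree-four advantage against $G(n,1/2)$ is bounded, and resample its edges at a fixed rate $\eps$. We prove that a rank test with margin must read $n^{\Omega(\eps)}$ edges to detect it. Here margin means that the threshold of the test is well above a birthday-type bound on the null rank deficit. The map from columns to vectors is arbitrary. A bound of the same form holds for Mao's own test, with threshold one, whenever the number of monomials is at least a fixed power greater than one of the number of columns. Under a bound on the advantage at any constant degree, the exponent is optimal up to a factor $O(\log(1/\eps))$.

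We also give a natural condition that excludes the structure behind the counterexample. If $\PP_n$ has independent latent variables at its vertices and bounded advantage through degree $124/\eps$, then for any number of columns, each with $T$ entries, the expected deficit exceeds the birthday bound by only $O(Tn^{-1/5})$ per column. The lower bounds all follow from one inequality for matroid rank functions under noise.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Gaussian elimination solves some inference problems on which low-degree polynomials fail. The usual explanation is that elimination is fragile, so that a little noise restores the low-degree prediction. Recent counterexamples show that elimination can survive noise if it is preceded by a nonlinear map. This paper measures how much such a map can help.

\paragraph{The low-degree conjecture.}
Let $\QQ_n=G(n,1/2)$ and let $\PP_n$ be another distribution on graphs with vertex set $[n]$. For a set $H$ of vertex pairs, put $\chi_H(G)=\prod_{e\in H}(-1)^{G_e}$. The degree-$D$ advantage is given by
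\begin{equation}\label{eq:adv}
 \Adv_{\le D}(\PP_n,\QQ_n)^2=\sum_{1\le|H|\le D}\bigl(\E_{\PP_n}\chi_H\bigr)^2 .
\end{equation}
Write $\Tn_\eps\PP_n$ for the distribution obtained when every edge indicator is independently resampled, with probability $\eps$, as a uniform bit. Hopkins \cite{Hop18} conjectured that if $\PP_n$ is invariant under vertex permutations and has bounded advantage through degree $(\log n)^{1+c}$, then for fixed $\eps>0$ no polynomial-time test tells $\Tn_\eps\PP_n$ from $\QQ_n$ with vanishing error. See \cite{KWB22} for background.

Mao \cite{Mao26} refuted this conjecture. For every $r\ge3$ he constructed a permutation-invariant distribution with zero advantage through degree $\Theta((\log n)^{r-1})$ that can be detected after a small constant amount of noise. For every $\theta>0$, his test can be made to run in time $n^\theta$, at a noise rate depending on $\theta$. He asks for natural assumptions that exclude the algebraic structure his test finds.

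\paragraph{Rank tests.}
We study the following generalization of Mao's algorithm. Call vertices $1,\dots,T$ \emph{anchors}, and let $y_1,\dots,y_N\in\FF_2^T$ be the \emph{columns} that record the edges from the next $N$ vertices to the anchors. A \emph{lift} is any map $\Psi$ from $\FF_2^T$ to a vector space over any field. The \emph{deficit} is
\[
 \Delta=N-\dim\spn\{\Psi(y_1),\dots,\Psi(y_N)\}.
\]
A \emph{rank test} with threshold $k\ge1$ reads these $TN$ edges and accepts, that is, answers ``planted,'' if $\Delta\ge k$. The lift is chosen before the graph is seen. It may depend on $\PP_n$, have any dimension, and take any time to compute. Mao uses $k=1$ and the \emph{monomial lift} $\Psi_s$, which lists the values in $\FF_2$ of all $\binom{T}{\le s}$ multilinear monomials of degree at most $s$.

\begin{definition}\label{def:margin}
Let $M$ be a positive integer. A lift is \emph{$M$-generic} if, for uniform $y$ and every finite-dimensional subspace $F$,
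\[
 \Pr\{\Psi(y)\in F\}\le\frac{\dim F+1}{M}.
\]
A sequence of rank tests has \emph{margin} if its lifts are $M$-generic for some $M=M(n)$ with $N^2/M=o(k)$.
\end{definition}

Exposing the columns one at a time shows that an $M$-generic lift satisfies the birthday-type bound
\begin{equation}\label{eq:birthday}
 \E_{\QQ_n}\Delta\le N^2/M .
\end{equation}
So a test with margin accepts the null with probability $o(1)$. In the other direction, if $M$ lifted null columns are linearly independent with probability above $1/2$, then the lift is $M$-generic. Indeed, a subspace of dimension $d$ and mass at least $(d+1)/M$ would receive $d+1$ of them with probability at least $1/2$. Thus a test has margin whenever its null columns would remain independent with $N$ raised to $\omega(N^2)$.

Without noise, polylogarithmically many edges suffice to detect Mao's distribution, because its adjacency matrix has polylogarithmic rank. We ask whether some other distribution and lift allow polylogarithmic size, or even size $n^{o(1)}$, at a fixed noise rate. Three lines of work bear on this question.

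\begin{itemize}
\item \textbf{Algebraic counterexamples.}
Decoding algorithms defeat low-degree predictions in the absence of symmetry \cite{HW21,BLRS26}, and in quasipolynomial time in its presence \cite{BHJK25}. A search for linear dependencies does so for robust subspace recovery against a nonproduct null \cite{JV26}.

\item \textbf{Proved cases of the conjecture.}
Low-degree bounds and noise exclude all tests on exchangeable bits, and tests based on one constant-size subgraph count in Gaussian matrices \cite{HKK26}. They exclude eigenvalue tests but not eigenvector tests \cite{CL26}. Bounded independence with noise fools product tests and read-once branching programs \cite{HLV18,FK18}, and a small multiple of $\log n$ noisy permuted codewords from a binary code of polynomial dual distance are statistically close to uniform \cite{CGG25}. None of these results applies to the rank of an arbitrary lift.

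\item \textbf{Linearization and heavy subspaces.}
Arora and Ge \cite{AG11} use monomial lifts to learn with structured or bounded noise. Over the reals, subspaces holding more than their share of a distribution are characterized by radial isotropy \cite{HM13,DKT21}, which ties them to second moments. That tool is unavailable in positive characteristic, where Mao's example lives.
\end{itemize}

\subsection{Our results}

Throughout, $\eps\in(0,1)$ is fixed and
\[
 \beta=\log_2\frac1{1-\eps/2},\qquad\text{so that}\qquad \frac{2\eps}{3}\le\beta\le\eps .
\]
Our main theorem says that \eqref{eq:birthday} survives planting until $M$ is a power of $n$ determined by the noise.

\begin{theorem}[Arbitrary lifts]\label{thm:main}
Fix an even $D\ge4$. Let $\PP_n$ be permutation-invariant with $\Adv_{\le D}(\PP_n,\QQ_n)=O(1)$. For all $T,N,M$ and every $M$-generic lift,
\[
 \E_{\Tn_\eps\PP_n}\Delta=O\!\left(\frac{N^2}{M}+NT\Bigl(\frac{M^{1/\beta}}{n^{1-2/D}}\Bigr)^{1/3}\right).
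\]
Consequently, every rank test with margin and $TN\le n^{\eps/20}$ accepts $\Tn_\eps\PP_n$ with probability $o(1)$.
\end{theorem}

Mao's parameters satisfy $\binom T{\le s}\ge N^{1+\gamma}$ for a constant $\gamma>0$. At threshold one, this is less than Definition~\ref{def:margin} requires. For the monomial lift it is nevertheless enough.

\begin{theorem}[The monomial test]\label{thm:monomial}
For every $\gamma>0$ there is $c>0$ such that the following holds. Let $\PP_n$ be permutation-invariant with $\Adv_{\le4}(\PP_n,\QQ_n)=O(1)$. If $TN\le n^{c\eps}$ and $\binom T{\le s}\ge N^{1+\gamma}$, then the lift $\Psi_s$ satisfies
\[
 \Pr_{\Tn_\eps\PP_n}\{\Delta\ge1\}\le\Pr_{\QQ_n}\{\Delta\ge1\}+o(1).
\]
\end{theorem}

We next turn to Mao's question about additional assumptions. Call $\PP_n$ a \emph{graphon model} if it is generated as follows. Choose a symmetric measurable $W:[0,1]^2\to[-1,1]$, possibly at random and depending on $n$. Draw independent uniform $x_1,\dots,x_n$, and then independent edges with $\E(-1)^{G_{ij}}=W(x_i,x_j)$. Examples are random geometric graphs, and planted clique and stochastic block models with independent memberships. By the Aldous--Hoover theorem, graphon models are exactly the $n$-vertex marginals of permutation-invariant infinite graphs \cite{DJ08}. The assumption is therefore a stronger form of symmetry.

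\begin{theorem}[Graphon models]\label{thm:graphon}
Let $\PP_n$ be a graphon model with $\Adv_{\le D}(\PP_n,\QQ_n)=O(1)$ for a constant $D\ge124/\eps$. For all $T,N,M$ and every $M$-generic lift,
\[
 \E_{\Tn_\eps\PP_n}\Delta\le\frac{N^2}{M}+O\bigl(NTn^{-1/5}\bigr).
\]
Consequently, every rank test with margin and $k\gg NTn^{-1/5}$ accepts $\Tn_\eps\PP_n$ with probability $o(1)$.
\end{theorem}

In Mao's example $T=O(\log n)$ and the deficit is $N n^{-O(\eps)}$. At small noise rates, Theorem~\ref{thm:graphon} rules out such a deficit for every sufficiently generic lift and every number of columns.

Finally, the dependence on $\eps$ in these theorems is nearly optimal. The examples are Mao's construction and its linear analogue, with suitable parameters.

\begin{theorem}[Near-optimality]\label{thm:tight}\leavevmode
\begin{enumerate}
\item Fix an integer $D\ge1$ and $\eps\le1/48$ with $\theta:=200D\eps\log(1/\eps)<1$. There are a graphon model with $\Adv_{\le D}(\PP_n,\QQ_n)=o(1)$ and a rank test with margin and $TN\le n^\theta$ that accepts $\Tn_\eps\PP_n$ with probability $1-o(1)$.
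\item For Mao's distribution with parameter $r$ and every sufficiently small $\eps$, there is a rank test with margin and $TN\le n^{O_r(\eps^{1/r}\log(1/\eps))}$ that accepts $\Tn_\eps\PP_n$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

By item~1, for each constant $D$ the exponent $\eps/20$ in Theorem~\ref{thm:main} is optimal up to a factor $O(\log(1/\eps))$. Taking $\theta<1/5$ shows the same for the degree $124/\eps$ in Theorem~\ref{thm:graphon}. By item~2 and Theorem~\ref{thm:main}, the best exponent of a rank test with margin for Mao's distribution is $\eps^{\Theta_r(1)}$ as $\eps\to0$.

\paragraph{Extensions.}
The underlying inequality allows the lift to see the latent variable of each column, so it applies to learning problems as well. For parity with noise in dimension $m$ at a fixed error rate $\eta$, it shows that a rank test with margin, lifting each sample to one vector, needs $2^{\Omega(\eta m)}$ samples (Corollary~\ref{cor:lpn}).

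\subsection{Technical overview}

Mao's test succeeds because a subspace of small dimension holds a noticeable fraction of the lifted planted columns. We measure this by the \emph{excess} of a column distribution $\nu$,
\[
 \Phi_M(\nu)=\max_F\Bigl(\nu\{y:\Psi(y)\in F\}-\frac{\dim F}{M}\Bigr).
\]
The difficulty is that the best subspace depends on the anchors. Any one subspace has about the same mass under the null and under typical anchors, but there are far too many subspaces for a union bound. Without noise, the excess does increase.

\paragraph{Planting one row.}
We replace the uniform rows by planted rows one at a time. Each step multiplies the current distribution $\mu$ by a density $1+(1-\eps)u_a$, where $a$ is the new anchor and $|u_a|\le1$. The low-degree assumption implies that $u_a$ is typically almost balanced on any fixed set that is not too small. Suppose $u_a$ is balanced on $P$. Since the density lies between $\eps$ and $2-\eps$, a subset holding a fraction $p$ of the old mass of $P$ holds at most a fraction
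\[
 \min\{(2-\eps)p,\ 1-\eps(1-p)\}\le p^\beta
\]
of its new mass. This is the only place where noise is used.

\paragraph{Choosing an extremal set.}
Take $P$ to minimize $\rk(P)/\mu(P)^\beta$, where $\rk$ is the dimension of the span. A subset with a fraction $p$ of the mass of $P$ then has at least a fraction $p^\beta$ of its rank. Inside $P$, every gain in mass is therefore paid for in rank, simultaneously for all subsets. A positive rank is at least one, and ranks above $M$ are irrelevant, so $\mu(P)$ is at least about $M^{-1/\beta}$. This is large enough for balance when $M$ is a small power of $n$.

\paragraph{Covering the space.}
We remove $P$, pass to the quotient by its span, and repeat. The order matters: we first remove the points that most often lie in the best subspace. With this order, summation by parts bounds the average excess of the anchor-dependent subspaces by that of one fixed chain of subspaces under $\mu$.

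Minimizing a ratio in order to control all subsets is an idea from Petridis's proof of the Pl\"unnecke inequalities \cite{Pet12} and from the use of spread families in \cite{ALWZ21}. The summation by parts is the one behind the Lov\'asz extension \cite{Lov83}.

\paragraph{Why graphon models are different.}
In an $n$-vertex graph, balance must fail on sets of mass about $1/n$, which can isolate a single vertex. This stops the argument near $M=n^\beta$ and leaves room for the counterexample. In a graphon model, the signed counts of $K_{2,t}$ give balance on sets of mass $n^{-\Omega(t)}$.

\subsection{Organization and notation}

\paragraph{Organization.}
Section~\ref{sec:rank} proves the inequality for rank functions. Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:upper} proves Theorem~\ref{thm:tight}. Section~\ref{sec:discussion} describes what the results leave open.

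\paragraph{Notation and conventions.}
Logarithms are base $2$, and $f\gg g$ means $f/g\to\infty$. We always have $T,N\ge1$ and, for graphs, $T+N\le n$. Implied constants may depend on the fixed parameters and on the bound for the advantage, but not on $T,N,M$, the lift, or the field. We use $(a/b)^b\le\binom a{\le b}\le(ea/b)^b$ for integers $1\le b\le a$. Finite probability spaces are taken to have full support.

\section{Rank functions under noise}\label{sec:rank}

In this section we show that noisy, nearly balanced rows barely increase the excess. No graphs are involved yet.

\subsection{Background on rank functions}

A \emph{rank function} on a finite set $Z$ is a monotone, submodular, integer-valued function $\rk$ on its subsets with $\rk(\varnothing)=0$. A lift $\Psi$ defined on $Z$ gives the rank function $\rk(S)=\dim\spn\Psi(S)$. For a probability distribution $\nu$ on $Z$ and a positive integer $M$, define
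\[
 \Phi_M(\nu)=\max_{S\subseteq Z}\Bigl(\nu(S)-\frac{\rk(S)}M\Bigr)\ge0 .
\]
For an $M$-generic lift, the uniform distribution has excess at most $1/M$.

The truncation $\min\{\rk,M\}$ is again a rank function. It has the same excess, since a set of rank at least $M$ contributes at most zero both before and after truncation.

The next fact is known \cite{NW15}; we include a proof.

\begin{lemma}\label{lem:monomial}
The monomial lift $\Psi_s$ is $M$-generic for every $M\le\binom T{\le s}$.
\end{lemma}

\begin{proof}
The function $S\mapsto|S|2^{-T}-\rk(S)/M$ is supermodular, so the union of two maximizers is a maximizer. Hence there is a unique largest maximizer. A translation of $\FF_2^T$ changes $\Psi_s$ by an invertible linear map and so preserves ranks. The largest maximizer is therefore translation-invariant, and equals $\varnothing$ or $\FF_2^T$. Since $\rk(\FF_2^T)=\binom T{\le s}\ge M$, the maximum is zero. Applying this to $S=\Psi_s^{-1}(F)$ proves the lemma.
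\end{proof}

\subsection{One noisy row}

We first record the effect of noise inside one set.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a distribution on $Z$, let $u:Z\to[-1,1]$, and put $\nu=(1+(1-\eps)u)\mu$. If $S\subseteq P\subseteq Z$ and $P\ne\varnothing$, then
\[
 \frac{\nu(S)}{\mu(P)}\le\Bigl(\frac{\mu(S)}{\mu(P)}\Bigr)^\beta+\bigl|\E_\mu[u\mid P]\bigr| .
\]
\end{lemma}

\begin{proof}
Let $p=\mu(S)/\mu(P)$ and $b=|\E_\mu[u\mid P]|$. The density of $\nu$ is at most $2-\eps$, so $\nu(S)/\mu(P)\le(2-\eps)p$. It is at least $\eps$, so
\[
 \frac{\nu(S)}{\mu(P)}=\frac{\nu(P)-\nu(P\setminus S)}{\mu(P)}\le1+b-\eps(1-p).
\]
The concave function $p^\beta$ takes the values $0$, $1-\eps/2$, $1$ at $p=0,\frac12,1$. Its chord on $[0,\frac12]$ is $(2-\eps)p$, and its chord on $[\frac12,1]$ is $1-\eps(1-p)$. A concave function lies above its chords.
\end{proof}

The following proposition is the main step of the paper.

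\begin{proposition}\label{prop:row}
Let $\rk$ be a rank function on a finite probability space $(Z,\mu)$, let $M$ be a positive integer, and let $\tau\in(0,1]$. Let $a$ be a random index with finitely many values. For each $a$, let $u_a:Z\to[-1,1]$ satisfy $\E_\mu u_a=0$, and put $\nu_a=(1+(1-\eps)u_a)\mu$. Suppose that
\begin{equation}\label{eq:balance}
 \E_a\bigl|\E_\mu[u_a\mid P]\bigr|\le\delta\qquad\text{whenever }\mu(P)\ge\tau M^{-1/\beta}.
\end{equation}
Then
\[
 \E_a\Phi_M(\nu_a)\le\Phi_M(\mu)+\delta+2\tau .
\]
\end{proposition}

\begin{proof}
By truncation, assume $\rk\le M$. For each $a$, let $S_a$ attain $\Phi_M(\nu_a)$, and define
\[
 q(z)=\E_a\bigl[(1+(1-\eps)u_a(z))\,\mathbf 1\{z\in S_a\}\bigr]\in[0,2].
\]
Then
\begin{equation}\label{eq:goal}
 \E_a\Phi_M(\nu_a)=\E_\mu q-\frac1M\E_a\rk(S_a).
\end{equation}

\emph{Step 1: the pieces.}
We construct disjoint nonempty sets $P_1,\dots,P_J$ that do not depend on $a$. Write $U_i=P_1\cup\dots\cup P_i$ and $U_0=\varnothing$. While $\mu(Z\setminus U_{i-1})\ge\tau$, let $\ell_i$ be the largest number for which
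\[
 B_i=\{z\notin U_{i-1}:q(z)\ge\ell_i\}
\]
has mass at least $\tau$. Put
\[
 \rho_i(S)=\rk(S\cup U_{i-1})-\rk(U_{i-1}),
\]
and let $P_i$ minimize $\rho_i(P)/\mu(P)^\beta$ among the nonempty sets $P\subseteq B_i$. The process stops because $Z$ is finite. The sets $Z\setminus U_{i-1}$ decrease, so $\ell_1\ge\dots\ge\ell_J$.

Define
\[
 \psi(v)=\min\{1,\max\{0,v-\delta\}\}=\int_\delta^{1+\delta}\mathbf 1\{v>t\}\,dt ,
\]
and put $w_i=\psi(\ell_i)$ and $w_{J+1}=0$. Thus $1\ge w_1\ge\dots\ge w_{J+1}=0$.

\emph{Step 2: the rank inside one piece.}
We claim that
\begin{equation}\label{eq:piece}
 \E_a\rho_i(S_a\cap P_i)\ge w_i\,\rho_i(P_i).
\end{equation}
This is clear if $\rho_i(P_i)=0$. Otherwise $\rho_i(P_i)\ge1$, and comparing $P_i$ with $B_i$ gives
\[
 \frac1{\mu(P_i)^\beta}\le\frac{\rho_i(B_i)}{\mu(B_i)^\beta}\le\frac M{\tau^\beta}.
\]
So \eqref{eq:balance} applies to $P_i$. For every $a$, the minimality of $P_i$ and Lemma~\ref{lem:tilt} give
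\[
 \frac{\rho_i(S_a\cap P_i)}{\rho_i(P_i)}
 \ge\Bigl(\frac{\mu(S_a\cap P_i)}{\mu(P_i)}\Bigr)^\beta
 \ge\frac{\nu_a(S_a\cap P_i)}{\mu(P_i)}-\bigl|\E_\mu[u_a\mid P_i]\bigr| .
\]
The average of the right side over $a$ is at least $\E_\mu[q\mid P_i]-\delta\ge\ell_i-\delta$. The left side is nonnegative, so \eqref{eq:piece} follows.

\emph{Step 3: summing the pieces.}
For any $S$, submodularity gives
\[
 \rk(S)\ge\sum_{i=1}^J\bigl(\rk(S\cap U_i)-\rk(S\cap U_{i-1})\bigr)\ge\sum_{i=1}^J\rho_i(S\cap P_i).
\]
Take $S=S_a$, use \eqref{eq:piece}, and sum by parts. Since $\rk(U_i)/M\ge\mu(U_i)-\Phi_M(\mu)$, we obtain
\begin{align}
 \frac1M\E_a\rk(S_a)
 &\ge\frac1M\sum_{i=1}^Jw_i\bigl(\rk(U_i)-\rk(U_{i-1})\bigr)
 =\sum_{i=1}^J(w_i-w_{i+1})\frac{\rk(U_i)}M\notag\\
 &\ge\sum_{i=1}^J(w_i-w_{i+1})\bigl(\mu(U_i)-\Phi_M(\mu)\bigr)
 \ge\sum_{i=1}^Jw_i\mu(P_i)-\Phi_M(\mu).\label{eq:ranksum}
\end{align}

\emph{Step 4: comparing the weights with $q$.}
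Fix $t\ge0$, and let $j$ be the number of indices with $\ell_i>t$. The set $\{z\notin U_j:q(z)>t\}$ has mass less than $\tau$. For $j=J$ this is the stopping rule, and for $j<J$ it follows from the maximality of $\ell_{j+1}\le t$. Hence
\[
 \mu\{q>t\}\le\tau+\sum_{i:\,\ell_i>t}\mu(P_i).
\]
Integrating over $t\in[\delta,1+\delta]$ gives $\E_\mu\psi(q)\le\tau+\sum_iw_i\mu(P_i)$.

If $q(z)>1+\delta$, then $\E_au_a(z)>\delta$. By \eqref{eq:balance}, the set of points with the latter property has mass less than $\tau$. Since $q\le\delta+\psi(q)+\mathbf 1\{q>1+\delta\}$, it follows that
\begin{equation}\label{eq:masssum}
 \E_\mu q\le\delta+2\tau+\sum_{i=1}^Jw_i\mu(P_i).
\end{equation}
Substituting \eqref{eq:ranksum} and \eqref{eq:masssum} into \eqref{eq:goal} completes the proof.
\end{proof}

\subsection{Many noisy rows}

Let $\cA$ and $\cX$ be finite probability spaces. A \emph{kernel} is a function $W:\cA\times\cX\to[-1,1]$. Its bias at scale $\alpha>0$ is
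\[
 \bias_W(\alpha)=\sup_{h:\cX\to[-1,1]}\frac{\E_a\bigl|\E_xW(a,x)h(x)\bigr|}{\max\{\E_x|h(x)|,\alpha\}} .
\]
For anchors $\ba=(a_1,\dots,a_T)\in\cA^T$, let $\nu_{\ba}$ be the distribution of $(x,y)\in\cX\times\FF_2^T$ in which $x$ is drawn from $\cX$ and, given $x$, the bits of $y$ are independent with
\[
 \E(-1)^{y(i)}=(1-\eps)W(a_i,x).
\]
Let $\nu_0$ be the distribution in which $y$ is instead uniform and independent of $x$.

\begin{theorem}\label{thm:excess}
For every rank function on $\cX\times\FF_2^T$, every positive integer $M$, and every $\tau\in(0,1]$, independent random anchors satisfy
\[
 \E_{\ba}\Phi_M(\nu_{\ba})\le\Phi_M(\nu_0)+T\bigl(2\tau+\bias_W(\tau M^{-1/\beta})\bigr).
\]
\end{theorem}

\begin{proof}
Put $\alpha=\tau M^{-1/\beta}$. Starting from $\mu_0=\nu_0$, define
\[
 \mu_i=\bigl(1+(1-\eps)(-1)^{y(i)}W(a_i,x)\bigr)\mu_{i-1},
\]
so that $\mu_T=\nu_{\ba}$. Fix $a_1,\dots,a_{i-1}$, and let $\mu=\mu_{i-1}$ and $u_a(x,y)=(-1)^{y(i)}W(a,x)$. Under $\mu$ the bit $y(i)$ is uniform and independent of $x$, so $\E_\mu u_a=0$.

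Let $\mu(P)\ge\alpha$ and put $h(x)=\E_\mu[(-1)^{y(i)}\mathbf 1_P\mid x]$. Then $|h|\le1$ and $\E_x|h|\le\mu(P)$, so
\[
 \E_a\bigl|\E_\mu[u_a\mathbf 1_P]\bigr|=\E_a\bigl|\E_xW(a,x)h(x)\bigr|\le\bias_W(\alpha)\,\mu(P).
\]
Proposition~\ref{prop:row} now gives $\E_{a_i}\Phi_M(\mu_i)\le\Phi_M(\mu_{i-1})+2\tau+\bias_W(\alpha)$. Average over the earlier anchors and sum over $i$.
\end{proof}

In the \emph{independent model} for $W$, we draw $T$ independent anchors and then $N$ independent samples from $\nu_{\ba}$. Their $y$-parts are the columns. Here a lift may depend on $x$ as well as $y$, and genericity is measured under $\nu_0$.

\begin{corollary}\label{cor:deficit}
In the independent model, every $M$-generic lift satisfies, for all $\tau\in(0,1]$,
\[
 \E\Delta\le\frac{N^2}M+NT\bigl(2\tau+\bias_W(\tau M^{-1/\beta})\bigr).
\]
\end{corollary}

\begin{proof}
The deficit counts the lifted samples that lie in the span of their predecessors. Given $\ba$ and the first $i$ samples, the next one does so with probability at most $i/M+\Phi_M(\nu_{\ba})$. Sum over $0\le i<N$ and apply Theorem~\ref{thm:excess} with $\Phi_M(\nu_0)\le1/M$.
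\end{proof}

\section{Lower bounds for rank tests}\label{sec:lower}

We now turn low-degree assumptions into bounds on the bias, and prove Theorems~\ref{thm:main}--\ref{thm:graphon}.

\subsection{Estimates for kernels}

Let $\|W\|$ be the operator norm of $W$ from $L^2(\cX)$ to $L^2(\cA)$. Define
\[
 C(x,x')=\E_aW(a,x)W(a,x'),\qquad
 d_j(W)=\E_{x,x'}C(x,x')^j=\E_{a_1,\dots,a_j}\Bigl(\E_x\prod_{i=1}^jW(a_i,x)\Bigr)^2 .
\]
Thus $d_j(W)\ge0$ is the signed density of $K_{2,j}$.

\begin{lemma}\label{lem:bias}
For every $\alpha>0$ and every even $t\ge2$,
\[
 \bias_W(\alpha)\le\|W\|\,\alpha^{-1/2}
 \qquad\text{and}\qquad
 \bias_W(\alpha)\le d_t(W)^{1/(2t)}\alpha^{-1/t}.
\]
\end{lemma}

\begin{proof}
Let $|h|\le1$ and $v=\max\{\E|h|,\alpha\}$. Then $\E_a|\E_xWh|\le\|W\|\,\|h\|_2\le\|W\|v^{1/2}$. Also, by the Cauchy--Schwarz and H\"older inequalities,
\[
 \bigl(\E_a|\E_xWh|\bigr)^2\le\E_{x,x'}C(x,x')h(x)h(x')\le d_t(W)^{1/t}v^{2-2/t}.
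\]
Both claims follow on dividing $\E_a|\E_xWh|$ by $v\ge\alpha$.
\end{proof}

When there are very few anchors, a second-moment calculation of a kind standard for latent space graphs \cite{LR23} handles all tests at once.

\begin{lemma}\label{lem:kl}
In the independent model, the Kullback--Leibler divergence, in nats, of the $N$ columns from uniform is at most $N\sum_{j=1}^T\binom Tjd_j(W)$.
\end{lemma}

\begin{proof}
By convexity and independence, the divergence is at most $N$ times the average divergence of one column given $\ba$. The latter is at most the average $\chi^2$-divergence, which by Parseval's identity equals
\[
 \E_{\ba}\sum_{\varnothing\ne I\subseteq[T]}(1-\eps)^{2|I|}\Bigl(\E_x\prod_{i\in I}W(a_i,x)\Bigr)^2\le\sum_{j=1}^T\binom Tjd_j(W).\qedhere
\]
\end{proof}

\subsection{Permutation-invariant distributions}

Let $\PP_n$ and $D$ be as in Theorem~\ref{thm:main}. For a graph $G$, let $A$ be the matrix with zero diagonal and off-diagonal entries $(-1)^{G_{ij}}$. We view it as a kernel $W_G$ on $\cA=\cX=[n]$ with the uniform measure, so that $\|W_G\|^D\le n^{-D}\tr A^D$.

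The function $\tr A^D$ is a polynomial of degree at most $D$. We have $(\tr A^D)^2\le n\tr A^{2D}$. Moreover $\E_{\QQ_n}\tr A^{2D}=O(n^{D+1})$, because a closed walk of length $2D$ that uses each of its edges at least twice visits at most $D+1$ vertices. By \eqref{eq:adv} and Cauchy--Schwarz,
\begin{equation}\label{eq:trace}
 \E_{\PP_n}\tr A^D\le\bigl(1+\Adv_{\le D}(\PP_n,\QQ_n)\bigr)\bigl(\E_{\QQ_n}(\tr A^D)^2\bigr)^{1/2}=O(n^{D/2+1}).
\end{equation}
In particular, $\E_{\PP_n}\|W_G\|=O(n^{-1/2+1/D})$. Put
\[
 \zeta=\Bigl(\frac{M^{1/\beta}}{n^{1-2/D}}\Bigr)^{1/3}.
\]

By permutation invariance, the columns of $\Tn_\eps\PP_n$ can be generated as follows. Draw $G\sim\PP_n$, choose distinct random vertices $a_1,\dots,a_T,x_1,\dots,x_N$, and apply noise to the edges between the two groups.

\begin{lemma}\label{lem:next}
Suppose $T^2\le n$ and $T+N\le n/2$, and let $\Psi$ be $M$-generic. Let $0\le i<N$, and let $F$ be a subspace of dimension at most $d$ determined by $y_1,\dots,y_i$. Then under $\Tn_\eps\PP_n$,
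\[
 \Pr\{\Psi(y_{i+1})\in F\}=O\Bigl(\frac{d+1}M+T\zeta\Bigr).
\]
\end{lemma}

\begin{proof}
We may assume $\zeta\le1$. Condition on $G$, the anchors, $x_1,\dots,x_i$, and $y_1,\dots,y_i$. The vertex $x_{i+1}$ is uniform on at least $n/2$ vertices, none of them an anchor. With $\nu_{\ba}$ defined from $W_G$, the conditional probability is therefore at most
\[
 2\nu_{\ba}\{(x,y):\Psi(y)\in F\}\le2\bigl(d/M+\Phi_M(\nu_{\ba})\bigr).
\]
Independent anchors are distinct with probability at least $1/2$, and $\Phi_M\ge0$. So the mean of $\Phi_M(\nu_{\ba})$ over distinct anchors is at most twice its mean over independent anchors. By Theorem~\ref{thm:excess} with $\tau=\zeta$ and Lemma~\ref{lem:bias}, the latter mean, averaged over $G$, is at most
\[
 \frac1M+T\bigl(2\zeta+\zeta^{-1/2}M^{1/(2\beta)}\E\|W_G\|\bigr)=\frac1M+O(T\zeta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
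Since $\Delta\le N$, we may assume $N\le M$ and $T\zeta\le1$. As $\zeta\ge n^{-1/3}$, this gives $T\le n^{1/3}$. As $\zeta\le1$, it gives $N\le M\le n^{1-2/D}$. So Lemma~\ref{lem:next} applies for large $n$. Take $F$ to be the span of the first $i$ lifted columns and sum over $i$ to get $\E\Delta=O(N^2/M+NT\zeta)$.

Now suppose that the test has margin and $TN\le n^{\eps/20}$. Apply the bound with $D=4$ and with $M'=\min\{M,\lfloor n^{\beta/4}\rfloor\}$ in place of $M$; the lift is also $M'$-generic. Then $\zeta\le n^{-1/12}$, so $NT\zeta=o(1)$. Since $N^2\le n^{\eps/10}$ and $\beta/4\ge\eps/6$, we also have $N^2/M'\le N^2/M+o(1)$. Thus $\E\Delta=o(k)$, and Markov's inequality finishes the proof.
\end{proof}

For the monomial lift, we improve on the birthday bound by applying the same lemma to a lift of higher degree.

\begin{proof}[Proof of Theorem~\ref{thm:monomial}]
Assume $\gamma\le1$ and take $D=4$. Choose an integer $\kappa$ with $(1+\gamma)(\kappa-2)\ge\kappa+1$. Then choose $K\ge\kappa$ such that $(v/\kappa)^\kappa\ge(ev)^{\kappa-1}$ for all $v\ge K$. Set $c=1/(30K)$, and write $R(s)=\binom T{\le s}$.

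Suppose first that $T\le\frac1{10}\log n$. The true columns are within total variation distance $(T+N)^2/n=o(1)$ of the independent model for $W_G$, averaged over $G$. For every $j\ge1$,
\[
 d_j(W_G)\le\E_{x,x'}|C(x,x')|\le d_2(W_G)^{1/2}=n^{-2}(\tr A^4)^{1/2},
\]
which has mean $O(n^{-1/2})$ by \eqref{eq:trace}. By Lemma~\ref{lem:kl} and convexity, the averaged independent model has divergence $O(N2^Tn^{-1/2})=o(1)$ from uniform. Pinsker's inequality gives the claim in this case.

Now let $T>\frac1{10}\log n$. We show that $\Delta=0$ with probability $1-o(1)$ under $\Tn_\eps\PP_n$. If $s=0$, then $N=1$ and $\Delta=0$. If $s>T/K$, replace $s$ by $\lfloor T/K\rfloor$. This can only increase $\Delta$, and afterwards
\[
 R(s)\ge2^s\ge\tfrac12n^{1/(10K)}\ge N^2
\]
for large $n$. So we may assume $1\le s\le T/K$ and $R(s)\ge N^{1+\gamma}$. By the choice of $K$ and $\kappa$,
\[
 R(\kappa s)\ge\Bigl(\frac T{\kappa s}\Bigr)^{\kappa s}\ge\Bigl(\frac{eT}s\Bigr)^{(\kappa-1)s}\ge R(s)^{\kappa-1}\ge R(s)N^{\kappa+1}\ge TN^{\kappa+1}.
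\]
Put $M=\min\{R(\kappa s),\lfloor n^{\beta/4}\rfloor\}$. Since $T\to\infty$ and $N^{\kappa+1}\le n^{\eps/15}$, we have $N^{\kappa+1}/M=o(1)$. Also $\zeta\le n^{-1/12}$, and $\Psi_{\kappa s}$ is $M$-generic by Lemma~\ref{lem:monomial}.

Every monomial of degree at most $\kappa s$ is a product of $\kappa$ monomials of degree at most $s$. Hence $\Psi_{\kappa s}(y)=L(\Psi_s(y)^{\otimes\kappa})$ for a fixed linear map $L$. Let $F$ be the span of $\Psi_s(y_1),\dots,\Psi_s(y_i)$. If $\Psi_s(y_{i+1})\in F$, then $\Psi_{\kappa s}(y_{i+1})$ lies in $L(F^{\otimes\kappa})$, which has dimension at most $N^\kappa$. Lemma~\ref{lem:next} and a union bound over $i$ give
\[
 \Pr\{\Delta\ge1\}=O\bigl(N^{\kappa+1}/M+NTn^{-1/12}\bigr)=o(1).\qedhere
\]
\end{proof}

\subsection{Graphon models}

In a graphon model, the columns follow the independent model exactly once $W$ is fixed. Every copy $H$ of $K_{2,j}$ has $\E_{\PP_n}\chi_H=\E_Wd_j(W)$, and there are $\Theta(n^{j+2})$ copies for fixed $j$. If the advantage is bounded through a constant degree $D$, then \eqref{eq:adv} gives
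\begin{equation}\label{eq:k2j}
 \E_Wd_j(W)=O(n^{-1-j/2})\qquad\text{for }1\le j\le D/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:graphon}]
Replacing $M$ by $\min\{M,n^2\}$ increases $N^2/M$ by at most $N/n$, so assume $M\le n^2$. Let $t=2\lceil30/\eps\rceil$. Then $2t\le124/\eps\le D$ and $\beta t\ge40$.

For a step function $W$, Corollary~\ref{cor:deficit} and Lemma~\ref{lem:bias} give
\[
 \E[\Delta\mid W]\le\frac{N^2}M+NT\bigl(2\tau+d_t(W)^{1/(2t)}\tau^{-1/t}M^{1/(\beta t)}\bigr).
\]
Both sides are continuous in the $L^1$ norm on functions with values in $[-1,1]$, so this holds for every graphon. Take $\tau=n^{-1/5}$ and average over $W$. By Jensen's inequality and \eqref{eq:k2j}, the second term in parentheses has mean
\[
 O\bigl(n^{-1/4-1/(2t)}\,n^{1/(5t)}\,n^{1/20}\bigr)=O(n^{-1/5}).
\]
This proves the bound on $\E\Delta$. The statement about tests follows from Markov's inequality.
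\end{proof}

For Mao's choice $T=O(\log n)$, neither margin nor the form of the test matters once the degree is a large enough constant.

\begin{proposition}\label{prop:strip}
Let $\PP_n$ be a graphon model with $\Adv_{\le2t}(\PP_n,\QQ_n)=O(1)$, where $t\ge2$ is a fixed even integer. If $T\le\frac t4\log n$, then all $n-T$ columns of $\Tn_\eps\PP_n$ are jointly within total variation distance $o(1)$ of uniform.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:kl} applies to graphons unchanged. For $j>t$ we have $d_j\le d_t$, since $|C|\le1$ and $t$ is even. By convexity and \eqref{eq:k2j}, the divergence from uniform is at most
\[
 \sum_{j=1}^tO(T^jn^{-j/2})+O(2^Tn^{-t/2})=o(1).
\]
Pinsker's inequality completes the proof.
\end{proof}

\subsection{Parity with noise}

Fix $\eta\in(0,1/2)$. Let $a\in\FF_2^m$ be uniform, and draw $N$ independent samples $(x,a\cdot x+\xi)$, where $x$ is uniform and $\xi$ is an independent bit equal to $1$ with probability $\eta$. Under the null, the samples are uniform in $\FF_2^{m+1}$. Lifts, deficits and margin are defined as before, with samples in place of columns and $m\to\infty$.

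\begin{corollary}\label{cor:lpn}
Let $\beta=\log(1/(1-\eta))$. Every $M$-generic lift on $\FF_2^{m+1}$ satisfies
\[
 \E\Delta\le\frac{N^2}M+3N\bigl(M^{1/\beta}2^{-m}\bigr)^{1/3}.
\]
A rank test with margin and $N\le2^{\beta m/6}$ accepts noisy parities with probability $o(1)$.
\end{corollary}

\begin{proof}
This is the independent model with $T=1$, $\eps=2\eta$, and $W(a,x)=(-1)^{a\cdot x}$, for which $\|W\|=2^{-m/2}$. Let $\tau=(M^{1/\beta}2^{-m})^{1/3}$. The bound is trivial if $\tau>1$, and otherwise follows from Corollary~\ref{cor:deficit} and Lemma~\ref{lem:bias}.

For the second claim, replace $M$ by $\min\{M,mN^2\}$. The first term remains $o(k)$. The second is at most $3(m^{1/\beta}N^{3+2/\beta}2^{-m})^{1/3}$, which is $o(1)$ because $N^{3+2/\beta}\le2^{5m/6}$.
\end{proof}

The error per sample in this bound becomes constant at $M=(1-\eta)^{-m}$. This is also the expected number of attempts needed to draw $m$ error-free samples in Prange's algorithm \cite{Pra62}. No bound exponential in $m$ holds for all algorithms, since time $2^{O(m/\log m)}$ suffices \cite{BKW03}.

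\section{Tests that nearly attain the bounds}\label{sec:upper}

In this section we use Mao's argument \cite{Mao26}, which bounds the rank of the columns untouched by noise, and track its dependence on $\eps$. Say that $\PP_n$ is \emph{$(m,r)$-algebraic} if, for every graph $G$ in its support, there are labels $x_j\in\FF_2^m$ and polynomials $g_i$ over $\FF_2$ of degree at most $r$ with $G_{ij}=g_i(x_j)$ for all $i\ne j$.

\begin{lemma}\label{lem:upper}
Let $\PP_n$ be $(m,r)$-algebraic, with $r$ fixed and $m\to\infty$. Suppose $\Lambda:=\lfloor1/(16\eps)\rfloor>(er)^r$, and set
\[
 s=\lceil e\Lambda^{-1/r}m\rceil,\qquad T=16\Lambda s,\qquad k=\Lambda^s,\qquad N=2^{s+2}k .
\]
If $T+N\le n$, then the rank test with lift $\Psi_s$ and threshold $k$ has margin and accepts $\Tn_\eps\PP_n$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:monomial}, the lift is $M$-generic for $M=(T/s)^s=16^sk$. Then $N^2/M=16\cdot4^{-s}k=o(k)$, so the test has margin.

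Independently for each column, the noise changes none of its bits with probability $(1-\eps/2)^T\ge2^{-\eps T}\ge2^{-s}$. The number of unchanged columns is binomial with mean at least $4k$. It is therefore at least $2k$ with probability $1-o(1)$.

On an unchanged column, each coordinate of the lift is a polynomial of degree at most $rs$ in the label of that column's vertex. For large $m$ we have $rs\le m$, so these lifted columns have rank at most
\[
 \binom m{\le rs}\le\Bigl(\frac{em}{s}\Bigr)^{rs}\le\Lambda^s=k .
\]
Each other column adds at most one to the rank. Hence $\Delta\ge k$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For $\eps\le1/48$ we have $\Lambda\ge3$ and $1/(32\eps)\le\Lambda\le1/(2\eps)$. The test in Lemma~\ref{lem:upper} thus satisfies
\begin{equation}\label{eq:size}
 \log(TN)\le e(32\eps)^{1/r}m\log(1/\eps)+O(\log m).
\end{equation}

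For item~1, let $m=2D\lceil\log n\rceil$. Draw independent uniform labels $x_i\in\FF_2^m$ and a uniform alternating bilinear form $B$, and put $G_{ij}=B(x_i,x_j)$. This is an $(m,1)$-algebraic graphon model.

A nonempty set $H$ of at most $D$ edges has at most $2D$ endpoints. Their labels are linearly dependent with probability at most $2^{2D-m}$. Otherwise they extend to a basis, in which the edges of $H$ are distinct entries above the diagonal of $B$, and so are independent uniform bits. Therefore $|\E\chi_H|\le2^{2D-m}$, and
\[
 \Adv_{\le D}(\PP_n,\QQ_n)^2\le n^{2D}2^{4D-2m}=o(1).
\]
Since $64e<200$, \eqref{eq:size} gives $TN\le n^\theta$ for large $n$, and Lemma~\ref{lem:upper} applies.

For item~2, the edges in Mao's distribution have the form $B(\phi(x_i),\phi(x_j))$. Here $B$ is bilinear, the labels have $m=\Theta_r(\log n)$ bits, and the coordinates of $\phi$ have degree at most $r$ \cite[Section~2]{Mao26}. The distribution is thus $(m,r)$-algebraic. For small $\eps$, Lemma~\ref{lem:upper} and \eqref{eq:size} give the claim.
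\end{proof}

\section{Discussion and future work}\label{sec:discussion}

\paragraph{Scope.}
Our lower bounds concern a class of tests. The anchors are chosen without looking at the graph, and each column is lifted to one vector. We do not treat lifts of tuples of columns. Nor do we treat interpolation with multiplicities, where a column is lifted to a subspace that may meet the planted subspace only in part. For lifts other than $\Psi_s$, we do not know whether the margin condition can be weakened.

\paragraph{The exponent at growing degree.}
The proof of Theorem~\ref{thm:main} uses only a bound on the operator norm. For distributions with zero advantage through degree $\Theta((\log n)^{r-1})$, it leaves the best exponent between $\Omega(\eps)$ and $O_r(\eps^{1/r}\log(1/\eps))$. Closing this gap would require a way to use higher-order independence in Proposition~\ref{prop:row}.

\paragraph{A possible repair.}
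Theorem~\ref{thm:graphon} and Proposition~\ref{prop:strip} suggest asking whether the polynomial-time conjecture holds for graphon models against $G(n,1/2)$. Any such statement must use the advantage of the model itself, without conditioning. To see this, draw the evaluation points in Mao's construction independently and keep them whether or not they have short dependencies. The result is an algebraic graphon model, so Lemma~\ref{lem:upper} detects it. Yet by \cite[Section~2]{Mao26}, conditioning on an event of probability $1-o(1)$ makes its advantage zero through polylogarithmic degree. In this example, the rare events that inflate the advantage correctly signal that an efficient test exists.

\section*{Statement on the use of AI}
\addcontentsline{toc}{section}{Statement on the use of AI}

The results and text of this paper were produced by an AI system. The proofs have not been checked by a human or by a proof assistant.

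\end{document}
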